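\documentclass[12pt]{amsart}
\usepackage[a4paper, top=2.5cm, bottom=2.5cm, left=2.2cm, right=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{A}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uu}{\underline{u}}

\title[A Critical Moment for Mean Field Games of Controls]{A Critical Moment for Mean Field Games of Controls with Dirichlet Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study second-order mean field games of controls in which players leave the game at the boundary. The Hamiltonian grows like $|p|^q$, $1<q\le 2$, and at most like the power $q'=q/(q-1)$ of the $L^r$ norm of the players' controls. For small couplings, the existence theory of Graber and Rosengartner covers $r\le q'$. We first show that it cannot be extended beyond $r=3q'/2$. For $r>3q'/2$, and for $r=3$ when $q=2$, we construct games on a ball, with arbitrarily small coupling, that have no strong solution on long time horizons. For all remaining $r$, we then prove existence on every horizon for small couplings, provided the Hamiltonian is bounded below (as in our examples) and the initial density has compact support. If the power $q'$ is replaced by $\kappa<q'$, smallness is no longer needed, and the dividing line becomes $3/r+(q'-2)/\kappa=1$.
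\end{abstract}

\maketitle

\section{Introduction}

Mean field games, which originate in \cite{LL07,HMC}, describe Nash equilibria among a continuum of small players. In a mean field game of controls (MFGC), the cost of a player depends on the joint law $\mu$ of the states and controls of the population \cite{GV,CL}. The controls are determined by the gradient of the value function $u$, so the Hamilton-Jacobi (HJ) equation is nonlocal in $D_xu$. The size of this nonlocal term is customarily measured by the moments
\[
\Lambda_r(\mu)=\Big(\int|\alpha|^r\,d\mu(x,\alpha)\Big)^{1/r}.
\]

Suppose the Hamiltonian $H$ grows like $|p|^q$, and let $q'=q/(q-1)$. On the torus, Kobeissi \cite[Theorem 2.5]{Kob} obtains solutions when $H$ depends on $\mu$ like a small multiple of $\Lambda_r^{q'}$ with $r\le q'$. He also obtains them with no restriction on $r$ if, in addition, $|H(x,0,\mu)|\le C(1+\Lambda_r^{q'-1})$. Dirichlet conditions describe players who leave the game at the boundary, as in models of exhaustible resources \cite{CS}. They were treated by Bongini and Salvarani \cite{BS} for bounded controls. Graber and Rosengartner \cite[Section 2]{GR} treat coercive Hamiltonians with $q\le2$, under a smallness condition and with $r\le q'$ (their notation for $r$ is $q_0$). The later papers \cite{GR26,GMR}, on monotone couplings, also measure growth by $\Lambda_{q'}$. This is the moment that the energy identity controls.

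The purpose of this article is to find out how far the restriction $r\le q'$ can be relaxed in the Dirichlet problem. We allow $H$ to grow like $\lambda\Lambda_r^\kappa$ with $0<\kappa\le q'$, and we show that the answer is governed by the line
\begin{equation}\label{Eq: Line}
\frac3r+\frac{q'-2}{\kappa}=1 .
\end{equation}
Our contribution has two parts.
\begin{enumerate}
\item Suppose the left side of \eqref{Eq: Line} is less than $1$, or that $q=2$, $r=3$, and $\kappa>3/2$. On the ball in any dimension, and for every $\lambda>0$, we give a game that has no strong solution once the horizon is long enough (Theorem \ref{Thm: Nonexistence}). For small $\lambda$, it satisfies every hypothesis of \cite[Section 2]{GR} except $q_0\le q'$.
\item Suppose the left side of \eqref{Eq: Line} is greater than $1$, or equals $1$ with $q<2$. Then strong solutions exist on every smooth bounded domain and every horizon (Theorem \ref{Thm: Existence}). Besides the usual convexity, growth, and contraction hypotheses, we assume that $H$ is bounded below and that the initial density has compact support. We need $\lambda$ to be small only when $\kappa=q'$, and the bound on $\lambda$ does not depend on the horizon.
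\end{enumerate}
The examples in (1) meet the structural hypotheses of (2). Within this class, and for the growth $\kappa=q'$ considered in \cite{GR}, the exact range of admissible moments is therefore
\[
r\le \tfrac32q'\quad\text{if }1<q<2,\qquad\qquad r<3\quad\text{if }q=2 .
\]
Taking $\kappa=q'-1$ in (1) shows that Kobeissi's second criterion fails under Dirichlet conditions when $r>3(q'-1)$. To our knowledge, neither the obstruction nor the threshold has been observed before. We do not treat the case $q=2$, $r=3$, $\kappa\le3/2$. We also do not know whether the lower bound on $H$ and the support condition can be dropped from (2). Because of these two hypotheses, and because our smallness condition is not explicit, Theorem \ref{Thm: Existence} does not contain the existence theorem of \cite{GR}.

The obstruction is different from gradient blow-up for a single HJ equation, which requires $q>2$ \cite{Sou}. Here is a heuristic description. When staying in the game is well rewarded, the exit problem approaches the state constraint problem of Lasry and Lions \cite{LL89}; see \cite{BPT}. In that problem, the optimal speed at distance $d$ from the boundary is of order $1/d$ and the density is of order $d^{q'}$ \cite{PR,GR26}. If the remaining reward $K$ is large but finite and $q<2$, this profile is cut off at distance $\delta\approx K^{-1/(q'-2)}$. A reward paid at rate $f$, and increasing toward the boundary, raises the density there to about $fd^{q'}$. Thus $\Lambda_r^r\approx f\delta^{q'+1-r}$ for $r>q'+1$. If $f\approx\Lambda_r^\kappa$, then $-K'\approx f$ is a power of $K$. This power exceeds one precisely when the left side of \eqref{Eq: Line} is less than $1$.

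For existence, we need an estimate that goes beyond the energy identity. We compare an optimal trajectory with a copy pushed slightly into the domain, an idea from the theory of state constraints \cite{Son}. This yields a weak $L^1$ bound for the supremum of $|D_xu|$ along optimal trajectories. A stopping argument of the kind used for martingale inequalities \cite{Gar} converts it into higher integrability of the optimal control. A gain of integrability for optimal controls was obtained earlier, by a reverse H\"older inequality, in \cite{Car}. Here we need the exact exponent.

The rest of this introduction fixes notation and the notion of solution. Section \ref{Sec: Nonexistence} contains the examples, and Section \ref{Sec: Existence} contains the existence theorem. The two sections are independent.

\subsection{Notation and Preliminaries}

Throughout, $1<q\le2$, $\nu>0$, and $\Omega\subseteq\R^n$ is a bounded connected open set with smooth boundary. We set $d(x)=\operatorname{dist}(x,\partial\Omega)$, $Q=[0,T]\times\overline\Omega$, and $\Sigma=[0,T]\times\partial\Omega$. The initial datum $m_0$ is a H\"older continuous probability density on $\overline\Omega$. We write $\mathfrak M_{\infty,R}$ for the set of Borel measures on $\overline\Omega\times\overline{B_R}$ of mass at most one, with the weak-$*$ topology. On this set, $\Lambda_r$ is nondecreasing in $r\in[1,\infty]$, where $\Lambda_\infty(\mu)$ is the supremum of $|\alpha|$ on the support of $\mu$.

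We use three classical facts. In the last two, $u$ vanishes on $\Sigma$ and $u(T,\cdot)$ is bounded in $C^2(\overline\Omega)$.
\begin{itemize}
\item[(P1)] The Dirichlet heat semigroup $S(t)=e^{t\nu\Delta}$ satisfies $\|DS(t)\varphi\|_\infty\le Ct^{-1/2}\|\varphi\|_\infty$ for $0<t\le1$. If $\varphi|_{\partial\Omega}=0$ and $0<\beta<1$, then also $\|DS(t)\varphi\|_\infty\le Ct^{(\beta-1)/2}\|\varphi\|_{C^\beta}$ \cite[Chapter 3]{Lun}.
\item[(P2)] A bound on $\|u_t+\nu\Delta u\|_\infty$ gives a bound for $u$ in $W^{1,2}_s(Q)$ for every $s<\infty$, and hence a H\"older bound for $D_xu$ \cite[Theorem IV.9.1]{LSU}.
\item[(P3)] If $|u_t+\nu\Delta u|\le B|D_xu|^2+h(t)$ and $s>1$, then bounds on $B$, $\|u\|_\infty$, and $\|h\|_{L^s(0,T)}$ give a bound for $u$ in some H\"older space \cite[Theorem V.1.1]{LSU}.
\end{itemize}

\begin{lemma}\label{Lem: Gradient}
Let $u\in C^{0,1}(Q)\cap W^{1,2}_2(Q)$ vanish on $\Sigma$. Suppose that $\|u(T,\cdot)\|_{C^2}\le B$ and
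\[
|u_t+\nu\Delta u|\le B|D_xu|^q+h(t),\qquad 0\le h(t)\le B(1+\|D_xu(t)\|_\infty^q).
\]
\begin{enumerate}
\item If $q<2$, then $\|D_xu(t)\|_\infty^{2-q}\le C(1+\sup_{s\ge t}\|u(s)\|_\infty)$, with $C=C(\Omega,\nu,q,B)$.
\item If $q=2$ and $s>1$, then $\|D_xu\|_\infty$ is bounded in terms of $\Omega,\nu,B,T,s,\|u\|_\infty$, and $\|h\|_{L^s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $u$ by $u(T,\cdot)$ after time $T$, and let $\Gamma=1+\sup_{t'\ge t}\|D_xu(t')\|_\infty$. For $t'\ge t$ and $\vartheta\le1$, Duhamel's formula and (P1) give
\[
\|D_xu(t')\|_\infty\le\|DS(\vartheta)u(t'+\vartheta)\|_\infty+C\vartheta^{1/2}\Gamma^q .
\]
Take $\vartheta^{1/2}=c\Gamma^{1-q}$, so that the last term is at most $\Gamma/2$. Then $\Gamma\le2+C\Gamma^{q-1}\sup_{t'\ge t}\|u(t')\|_\infty$, which proves (1). If $q=2$, then (P3) and the second estimate in (P1) give $\Gamma\le2+C\Gamma^{1-\beta}$ for some $\beta>0$.
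\end{proof}

\subsection{The System of PDE}

We consider
\begin{equation}\label{Eq: MFGC}
\begin{cases}
-u_t-\nu\Delta u+H(t,x,D_xu,\mu)=0, &(t,x)\in Q\\
m_t-\nu\Delta m-\nabla\cdot(mD_pH(t,x,D_xu,\mu))=0, &(t,x)\in Q\\
\mu=(I,-D_pH(t,\cdot,D_xu,\mu))\#m, &t\in[0,T]\\
u(T,x)=g(x,m(T)),\qquad m(0,x)=m_0(x), &x\in\Omega\\
u=m=0, &(t,x)\in\Sigma.
\end{cases}
\end{equation}

\begin{definition}
A strong solution of \eqref{Eq: MFGC} is a triple $(u,m,\mu)$ such that
\begin{enumerate}
\item $u\in W^{1,2}_2(Q)$ and $D_xu$ are continuous on $Q$, and $u$ satisfies the HJ equation a.e.\ and its terminal and boundary conditions pointwise;
\item $m\in L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$ is the weak solution of the Fokker-Planck equation with initial datum $m_0$;
\item $\mu\in C^0([0,T];\mathfrak M_{\infty,R})$ for some $R$, and the third equation holds for every $t$.
\end{enumerate}
\end{definition}

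This is the notion used in \cite{GR}, and it includes classical solutions.

\begin{remark}
Let $\alpha=-D_pH(t,x,D_xu,\mu)$. Let $X$ solve $dX_t=\alpha(t,X_t)dt+\sqrt{2\nu}\,dB_t$ with $X_0\sim m_0$, and let $\tau$ be its exit time from $\Omega$. Then $m(t)$ is the law of $X_t$ on $\{t<\tau\}$. Write $\LL=\partial_t+\nu\Delta+\alpha\cdot D_x$. Suppose $\varphi$ is Lipschitz, is smooth in $x$ near $\Sigma$, and satisfies $\LL\varphi\ge\psi$ in the sense of distributions, with $\psi$ bounded. By mollification and It\^o's formula,
\begin{equation}\label{Eq: Test}
\int_\Omega\varphi m(t_2)\,dx\ge\int_\Omega\varphi m(t_1)\,dx+\int_{t_1}^{t_2}\!\!\int_\Omega\psi m\,dx\,dt-\|\varphi\|_{L^\infty(\Sigma)}\PP(\tau\le t_2).
\end{equation}
\end{remark}

\section{Nonexistence for Supercritical Moments}\label{Sec: Nonexistence}

In this section $g=0$. The constants $c,C>0$ may depend on all of the data except $T$.

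\subsection{A First Example}

For $q=2$, the exponent $3$ already appears with a coupling that does not depend on $x$. Let $\lambda_D$ be the first Dirichlet eigenvalue of $-\nu\Delta$ on $\Omega$.

\begin{proposition}\label{Prop: Quadratic}
Let $H(p,\mu)=\frac12|p|^2+c_0+\lambda\Lambda_r(\mu)^\kappa$, where $3<r<\infty$, $\lambda,\kappa>0$, and $c_0>2\nu\lambda_D$. Then \eqref{Eq: MFGC} has no strong solution for $T$ sufficiently large.
\end{proposition}

With Neumann conditions, the same game is solved for every $T$ by $u=-c_0(T-t)$ and the heat flow of $m_0$.

\begin{proof}
We use the Hopf-Cole variables, as in \cite{Gue}. Given a solution, set
\[
k(t)=\int_t^T\Big(\frac{c_0+\lambda\Lambda_r(\mu(s))^\kappa}{2\nu}-\lambda_D\Big)ds\ge c(T-t),\qquad \varphi=e^{-u/2\nu-k},\qquad\psi=\frac m\varphi .
\]
Then $-\varphi_t-\nu\Delta\varphi=\lambda_D\varphi$ and $\psi_t-\nu\Delta\psi=\lambda_D\psi$. Moreover $\varphi(T)=1$, and on $\Sigma$ we have $\varphi=e^{-k}$ and $\psi=0$. Comparison with the first eigenfunction gives $\varphi\ge cd$. The exit time $\tau_x$ of $x+\sqrt{2\nu}B$ satisfies $\PP(\tau_x\ge j)\le Ce^{-\lambda_Dj}$, so
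\[
\varphi(0,x)=\E\big[e^{\lambda_D(\tau_x\wedge T)-k(\tau_x\wedge T)}\big]\le C\sum_{0\le j\le T}e^{-c(T-j)}\le C .
\]
Hence $\psi(0)\ge cm_0$, and Hopf's lemma gives $\psi(t)\ge cd$ for $t\in[1,2]$.

Fix such a $t$ and put $\delta=e^{-k(t)}$, which is small for large $T$. Along each inner normal segment of length $C\delta$, the function $\varphi^{1/r}$ increases by at least $\delta^{1/r}$. H\"older's inequality on the segment gives $\delta\le C\delta^{r-2}\int_0^{C\delta}|D_x\varphi^{1/r}|^rz\,dz$. Integrating over $\partial\Omega$, we find
\[
\Lambda_r(\mu(t))^r=(2\nu r)^r\int_\Omega|D_x\varphi^{1/r}|^r\psi\,dx\ge c\delta^{3-r}.
\]
Thus $-k'\ge ce^{\kappa(1-3/r)k}$ on $[1,2]$. This forces $k(2)\le C$, whereas $k(2)\ge c(T-2)$.
\end{proof}

\subsection{The Main Example}

To reach the line \eqref{Eq: Line}, we let the reward increase toward the boundary. Let $\Omega$ be the unit ball and define
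\begin{equation}\label{Eq: Example}
H(x,p,\mu)=\frac{|p|^q}q+c_0+\lambda\Big(1+\frac{|x|^2}2\Big)\Phi(\mu),
\end{equation}
where
\[
\Phi=\begin{cases}
\min\big\{\Lambda_r^\kappa,\ \Lambda_{4/\eta}^{(1+\eta)(q'-2)}\big\}, &q<2\\[2pt]
\min\big\{\Lambda_r^\kappa,\ \log^2(1+\Lambda_4)\big\}, &q=2
\end{cases}
\qquad\qquad
\eta=\begin{cases}(q')^{-2},&q<2\\ 1,&q=2.\end{cases}
\]
In particular $0\le\Phi\le\Lambda_r^\kappa$. The second entry of the minimum serves to keep the reward from concentrating in time.

\begin{theorem}\label{Thm: Nonexistence}
Let $0<\kappa\le q'$ and $1\le r<\infty$. Assume that
\[
\frac3r+\frac{q'-2}\kappa<1,\qquad\text{or that}\qquad q=2,\ r=3,\ \kappa>\tfrac32 .
\]
There is $c_0=c_0(n,\nu,q)\ge1$ with the following property. For every $\lambda>0$ and every $m_0$, System \eqref{Eq: MFGC} on the unit ball, with $g=0$ and the Hamiltonian \eqref{Eq: Example}, has no strong solution for $T$ sufficiently large.
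\end{theorem}

\begin{remark}
For $\lambda\le1$, the growth conditions of \cite[Section 2.1]{GR} hold with $q_0=r$, $C_0=q'+c_0+2$, $\lambda_0=\frac12$, $\lambda_1=\frac32C_0\lambda$, and $\lambda_2=\frac32\lambda$. Their smallness condition $\lambda_1+C_0\lambda_2<(1-\lambda_0)^{q'}C_0^{-q'}$ thus holds for small $\lambda$. Their contraction and regularity conditions hold because $D_pH=|p|^{q-2}p$ and $\Phi$ is H\"older continuous on $\mathfrak M_{\infty,R}$ in the bounded Lipschitz metric. Examples for $r=\infty$ and $\kappa>q'-2$ are obtained by taking a large finite $r$.
\end{remark}

For the rest of the section, suppose that $(u,m,\mu)$ is a strong solution, and set
\[
f(t)=\lambda\Phi(\mu(t)),\qquad K(t)=1+\int_t^T(c_0+f)\,ds,\qquad V(t)=K(t)^{(1+\eta)/q'},\qquad\gamma=q'-\tfrac32 .
\]
For a given $f$, the HJ equation has at most one strong solution, so $u$ is radial. By comparison, $-\frac32K\le u\le0$. We write $\xi=|x|=1-d$ and $y=\partial_\xi u$.

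\subsection{Estimates for $u$}

We begin with an upper bound on the reward and a lower bound on the slope at the boundary.

\begin{lemma}\label{Lem: Slope}
One can choose $c_0=c_0(n,\nu,q)\ge1$, and $B,c_1>0$ independent of $T$, so that the function
\[
\delta=BK^{-1/(q'-2)}\quad(q<2),\qquad\qquad\delta=Be^{-K/2c_1}\quad(q=2)
\]
satisfies $y(t,1)\ge(\nu q'/\delta(t))^{q'-1}$ whenever $K(t)\ge2$. Furthermore,
\begin{equation}\label{Eq: Scales}
f\le CV^{q'},\qquad 0\le\delta'\le C\min\{1,\delta V^2\},\qquad \delta^\gamma V^{\gamma+2}\to0\ \text{ as }K\to\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(z)=c_1z^{1-q'}/(1+z)$ and $U(z)=\int_z^\infty\psi$. For $t<T$, define $\varepsilon(t)$ by $U(\varepsilon)=(K-1)/2$, and put
\[
\overline u=U(z)-U(\varepsilon),\qquad z=\tfrac12(1-|x|^2)+\varepsilon(t).
\]
Then $\overline u=0$ on $\Sigma$, and $\overline u\to0$ uniformly as $t\to T$. Since $\varepsilon'\ge0$, we have $-\overline u_t\ge-\varepsilon'\psi(\varepsilon)=-(c_0+f)/2$. Also,
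\[
-\nu\Delta\overline u+\tfrac1q|D_x\overline u|^q=-\nu n\psi(z)+\nu\psi'(z)|x|^2+\tfrac1q\psi(z)^q|x|^q .
\]
If $z\le1/4$, then $|x|^2\ge1/2$ and the right side is at least $(cc_1^q-Cc_1)z^{-q'}$. We fix $c_1=c_1(n,\nu,q)$ so that this is nonnegative. For $z\ge1/4$, the right side is at least $-c_0/2$ with a suitable $c_0(n,\nu,q)$. Thus $\overline u$ is a supersolution, so $u\le\overline u$ and $y(t,1)\ge\psi(\varepsilon(t))$.

We have $U(z)\le Cz^{2-q'}$ if $q<2$, and $U(z)=c_1\log(1+1/z)$ if $q=2$. For $K\ge2$ it follows that $\varepsilon\le C\delta/B$, with $C$ independent of $B$, and that $\psi(\varepsilon)\ge c\varepsilon^{1-q'}$. This gives the bound on $y(t,1)$ for large $B$.

If $q<2$, Lemma \ref{Lem: Gradient} applies because $f\le\lambda(1+\|D_xu\|_\infty^q)$. It gives
\[
f\le\lambda\|D_xu\|_\infty^{(2-q)(1+\eta)}\le CK^{1+\eta}=CV^{q'}.
\]
If $q=2$, then $w=e^{-u/2\nu}-1$ vanishes on $\Sigma$ and at $t=T$. It satisfies $0\le w\le e^{CK}$ and $|w_t+\nu\Delta w|\le Ce^{CK}(1+f)$, and we have $|D_xu|\le2\nu|D_xw|$. By Duhamel's formula on intervals of unit length, $\Gamma=\sup_{s\ge t}\|D_xu(s)\|_\infty$ satisfies $\Gamma\le Ce^{CK(t)}(1+\log^2(1+\Gamma))$. Hence $\Gamma\le Ce^{CK}$ and $f\le CK^2=CV^{q'}$.

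Consequently $\delta'\le C\delta K^\eta$ if $q<2$ and $\delta'\le C\delta K^2$ if $q=2$, which gives the bounds on $\delta'$. The last claim in \eqref{Eq: Scales} is clear for $q=2$. For $q<2$ it amounts to $(1+\eta)(q'+\frac12)(q'-2)<q'(q'-\frac32)$. This reads $\eta((q')^2-\frac32q'-1)<1$, which holds.
\end{proof}

\subsection{Estimates for the Optimal Control}

Let $b=\alpha\cdot Dd=|y|^{q-2}y$ be the inward component of the optimal control. The exact constant $\nu q'$ in the first estimate below determines the rate at which $m$ vanishes.

\begin{lemma}\label{Lem: Drift}
There are $A,B_1,c_2>0$, independent of $T$, such that:
\begin{enumerate}
\item $b\le\nu q'(d^{-1}+n)$.
\item $b\ge-CV$, and $b\ge\nu(q'-\frac13)/d$ wherever $A\delta\le d\le c_2/V$.
\item If $t\ge1$, $0<\ell\le1/4$, and $f\ge B_1\ell^{-q'-1}$ on $[t-1,t]$, then $b\le-1/\ell$ on the set $[t-1,t-\ell^2]\times\{2\ell\le d\le\frac12\}$.
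\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, primes on functions of $(t,\xi)$ denote $\partial_\xi$. Differentiating the HJ equation gives
\[
\NN y\coloneqq-y_t-\nu y''-\nu\frac{n-1}\xi y'+\nu\frac{n-1}{\xi^2}y+|y|^{q-2}yy'=-f\xi ,
\]
with $y(T,\cdot)=0$, $y(\cdot,0)=0$, and $y(\cdot,1)\ge0$. This is a viscous conservation law with flux $\frac1q|y|^q-\nu\frac{n-1}\xi y$. Each barrier below is strictly ordered with $y$ near $\xi=0$ and $\xi=1$. Comparison then follows from Kato's inequality, by integrating the positive part of the difference.

(1) Let $Y=(\nu q'(d^{-1}+n))^{q'-1}$. We have $0<Y'\le(q'-1)Y/d$ and $Y''\le q'Y'/d$, so
\[
\NN Y\ge\nu q'nY'+\nu\frac{n-1}{\xi^2}(Y-\xi Y').
\]
For $\xi\le1/q'$ we have $\xi Y'\le Y$, and for $\xi\ge1/q'$ we have $(n-1)/\xi\le q'n$. Hence $\NN Y\ge0$, and $y\le Y$.

(2) Let $z=d+\delta(t)$, $P=(\nu(q'-\frac14)/z)^{q'-1}$, and $G=B_2V^{q'-1}$ with $B_2$ large. We claim that $\underline y=P-(2-\xi)G$ is a subsolution. By \eqref{Eq: Scales} and $G_t\le0$, we have $-\underline y_t\le CP'$ and $f\le CB_2^{-q}G^q$. Also $\underline y'=P'+G>0$ and $\underline y''=P''>0$.

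Where $P\le G/2$, we have $\underline y\le-G/2$, so
\[
\NN\underline y+f\le CP'-(G/2)^{q-1}(P'+G)+f\le0 .
\]
Where $P>G/2$, we have $z\le CB_2^{1-q}$, and in particular $\xi\ge1/2$. There,
\[
\NN\underline y+f\le-\nu P''+P^{q-1}P'+C(P'+P+P^q)\le-\frac{\nu(q'-1)}4\frac P{z^2}+C\frac Pz\le0 .
\]
For large $B_2$, we have $\underline y<0$ at $\xi=0$, and $\underline y(t,\cdot)<0$ whenever $K(t)\le2$. When $K(t)\ge2$, Lemma \ref{Lem: Slope} gives $\underline y(t,1)<y(t,1)$. Hence $y\ge P-2G$. This implies (2) for $A$ large and $c_2$ small.

(3) Take a smooth $\chi$ with values in $[0,1]$ that equals $1$ on the set in (3), vanishes at time $t$, and is supported in $\{\ell\le d\le\frac34\}$. We can arrange that $|\chi_t|+|\chi'|^2+|\chi''|\le C\ell^{-2}$. Choose $B_3$, independent of $\ell$, so that $\overline y=Y-B_3\ell^{1-q'}\chi$ is at most $-\ell^{1-q'}$ where $\chi=1$. On the support of $\chi$, each term of $\NN\overline y$ is bounded by $C\ell^{-q'-1}$, while $f\xi\ge B_1\ell^{-q'-1}/4$. Elsewhere $\NN\overline y\ge0$. Thus $y\le\overline y$ on $[t-1,t]$ if $B_1$ is large.
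\end{proof}

\subsection{Estimates for $m$}

Fix $T_1\ge2$. On $[0,T_1]$ we have $K\ge T-T_1$. Below, $o(1)$ denotes a quantity that tends to zero as $T\to\infty$, uniformly on $[0,T_1]$. By \eqref{Eq: Scales}, the quantities $1/V$, $\delta V$, and $\delta^\gamma V^{\gamma+2}$ are all $o(1)$.

\begin{lemma}\label{Lem: Density}
There is $A_1>0$ such that the following holds for large $T$. If $t\in[2,T_1]$, $\Gamma=\min_{[t-1,t]}f$, and $A_1\delta(t)\le\rho\le1/V(t)$, then
\[
\int_{\{d>A\delta(t)\}}e^{-d^2/4\nu\rho^2}m(t,x)\,dx\ge c(1+\Gamma)\rho^{q'+1}.
\]
\end{lemma}

\begin{proof}
\textit{Few players exit:} Let $\hat d$ be a smooth function with $\hat d=d$ where $d\le\frac12$, and $\hat d\ge\frac12$ elsewhere. Set $\pi=(A\delta/\hat d)^\gamma$ and $\omega=(1-\pi)_+$. Where $A\delta<d\le c_2/V$, Lemma \ref{Lem: Drift}(2) gives $\nu(\gamma+1)-bd\le-\nu/6$. After decreasing $c_2$ and using \eqref{Eq: Scales}, we get
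\[
\LL\pi=\gamma\pi\Big(\frac{\delta'}\delta+\frac{\nu(\gamma+1)-bd}{d^2}+\frac{\nu(n-1)}{\xi d}\Big)\le-\frac{c\pi}{d^2}
\]
there. Where $d\ge c_2/V$, we have $|b|\le CV$. In that region $\pi$, $\pi/d^2$, and $|\LL\pi|$ are at most $C\delta^\gamma V^{\gamma+2}$. Hence
\begin{equation}\label{Eq: Weight}
\LL\pi\le-c\pi d^{-2}+o(1)\one_{\{\pi\le1/2\}}\qquad\text{on }\{\pi<1\}.
\end{equation}
Thus $\LL\omega\ge-o(1)$, and \eqref{Eq: Test} gives $\int\omega m(t)\,dx\ge1-o(1)$. In other words,
\begin{equation}\label{Eq: Survival}
\PP(\tau\le t)+\int_\Omega(1-\omega)m(t)\,dx=o(1).
\end{equation}

\textit{Passing to smaller scales:} Put $I(t,\rho)=\int\omega e^{-d^2/4\nu\rho^2}m(t)\,dx$. Let $t\in[1,T_1]$ and $A_1\delta(t)\le\rho\le L\le\frac12$. Solve $\sigma'(s)=-1+\sqrt{\sigma(s)}$ backward from $\sigma(t)=\rho^2$, until the time $t'$ at which $\sigma(t')=L^2$. Then $L^2-\rho^2\le t-t'\le2L^2$. Consider the perturbed Bessel kernel
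\[
Z=(\rho^2/\sigma)^{(q'+1)/2}e^{-d^2/4\nu\sigma}.
\]
Since $\Delta d\le0$ in the sense of distributions, Lemma \ref{Lem: Drift}(1) gives
\[
\LL Z\ge\Big(-\frac{q'+1}{2\sqrt\sigma}+\frac{d^2}{4\nu\sigma^{3/2}}-\frac{Cd}\sigma\Big)Z\ge-\frac C{\sqrt\sigma}Z .
\]
We also have $|D_x\pi\cdot D_xZ|\le C\pi Z/\sigma$. By \eqref{Eq: Weight}, on $\{\pi<1\}$,
\[
\LL(\omega Z)\ge-\frac C{\sqrt\sigma}\omega Z+\Big(\frac c{d^2}-\frac C\sigma\Big)\pi Z-o(1)\omega Z .
\]
The middle term can be negative only where $d\ge c\sqrt\sigma$. Since $\delta$ is nondecreasing, $\pi\le\frac12(\rho/\sqrt\sigma)^\gamma\le\frac12$ there, provided $A_1$ is large. The kink of $\omega$ along $\{\pi=1\}$ has a favorable sign. Therefore
\[
\LL(\omega Z)\ge-C\big(\sigma^{-1/2}+\rho^\gamma\sigma^{-1-\gamma/2}\big)\omega Z\qquad\text{in }(t',t)\times\Omega .
\]
As $|\sigma'|\ge\frac12$, the time integral of the coefficient is bounded independently of $\rho$ and $L$. By \eqref{Eq: Test} and Gronwall's inequality,
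\begin{equation}\label{Eq: Kernel}
I(t,\rho)\ge c(\rho/L)^{q'+1}I(t',L).
\end{equation}

Taking $L=\frac12$ and using \eqref{Eq: Survival}, we obtain $I(t,\rho)\ge c\rho^{q'+1}$. This proves the lemma when $\Gamma$ is below any fixed constant. It also applies with a fixed $\rho$ so small that $e^{-1/(64\nu\rho^2)}\le\frac c2\rho^{q'+1}$, which gives
\begin{equation}\label{Eq: Seed}
\int_{\{d\le1/4\}}m(s)\,dx\ge c_3>0\qquad\text{for all }s\in[1,T_1].
\end{equation}

\textit{Concentration near the boundary:} Now let $t\in[2,T_1]$, and suppose $\Gamma$ is large. Then $\ell=(B_1/\Gamma)^{1/(q'+1)}$ is small. Since $\Gamma\le CV(t)^{q'}$, we have $\rho\le1/V(t)\le\ell$ for large $T$. Take $L=B_4\ell$, with $B_4\ge2$ to be fixed. The time $t'$ in \eqref{Eq: Kernel} then satisfies $t'\le t-\ell^2$.

Let $R(s)=L+(t'-s)/\ell$, and define $s_0$ by $R(s_0)=\frac12$. For small $\ell$, we have $t-1\le s_0\le t'$. By parts (1) and (3) of Lemma \ref{Lem: Drift}, $bd\le C-d/\ell$ on $[s_0,t']\times\{d\le\frac12\}$. Hence, on $\{d<R\}$, the function $\Theta=(1-d^2/R^2)_+$ satisfies
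\[
\LL\Theta\ge-\frac2{R^2}\Big(\frac d\ell+\nu+bd\Big)\ge-\frac C{R^2},
\]
and its kink again has a favorable sign. Since $\int_{s_0}^{t'}R^{-2}ds\le1/B_4$, we deduce from \eqref{Eq: Test}, \eqref{Eq: Survival}, and \eqref{Eq: Seed} that
\[
\int_{\{d\le L\}}m(t')\,dx\ge\tfrac34c_3-C/B_4-o(1).
\]
Fix $B_4$ so that $C/B_4\le c_3/4$. Then $I(t',L)\ge c$ by \eqref{Eq: Survival}, and \eqref{Eq: Kernel} gives $I(t,\rho)\ge c\Gamma\rho^{q'+1}$.
\end{proof}

\subsection{Bootstrapping}

\begin{proof}[Proof of Theorem \ref{Thm: Nonexistence}]
Let $t$ and $\Gamma$ be as in Lemma \ref{Lem: Density}, and fix $\tilde r\ge q'+1$. Multiply the inequality of that lemma by $\rho^{-\tilde r-1}$ and integrate over $A_1\delta\le\rho\le\sqrt{\delta/V}$. Where $A\delta<d\le c_2/V$, Lemma \ref{Lem: Drift}(2) gives
\[
\int\rho^{-\tilde r-1}e^{-d^2/4\nu\rho^2}d\rho\le Cd^{-\tilde r}\le C|\alpha|^{\tilde r}.
\]
By \eqref{Eq: Scales}, $\delta V\le\delta^{2/(\gamma+2)}$ for large $T$. So where $d\ge c_2/V$, the same integral is at most $C\delta^{-\tilde r}e^{-c/(\delta V)}\le1$. For the same reason, the ratio of the two limits of integration is at least $c\delta^{-1/(\gamma+2)}$. It follows that, for large $T$,
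\begin{equation}\label{Eq: Moments}
\Lambda_{\tilde r}(\mu(t))^{\tilde r}\ge c(1+\Gamma)\times
\begin{cases}\delta(t)^{q'+1-\tilde r},&\tilde r>q'+1\\ \log(1/\delta(t)),&\tilde r=q'+1.\end{cases}
\end{equation}

We claim that there is an integer $N=N(q,r,\kappa)\ge1$ such that, for $0\le\theta\le1$,
\begin{equation}\label{Eq: Step}
1+\Gamma\ge cK(t)^\theta\quad\Longrightarrow\quad f(t)\ge c'K(t)^{\theta+1/N}.
\end{equation}
Suppose $q<2$, and let $(\tilde r,\tilde\kappa)$ be either $(r,\kappa)$ or $(4/\eta,(1+\eta)(q'-2))$. In both cases $\tilde r>q'+1$, $\tilde\kappa\le\tilde r$, and
\[
\theta_*\coloneqq\frac{\tilde\kappa(\tilde r-3)}{\tilde r(q'-2)}>1 .
\]
For the first pair, this is the hypothesis of the theorem, which also forces $r>3q'/2$. For the second pair, $\theta_*=(1+\eta)(1-\frac34\eta)$ and $\eta<\frac14$. Now \eqref{Eq: Moments} gives
\[
\Lambda_{\tilde r}^{\tilde\kappa}\ge cK^{\theta_*-(1-\theta)\tilde\kappa/\tilde r}\ge cK^{\theta+\theta_*-1},
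\]
which proves \eqref{Eq: Step}.

Suppose $q=2$. Then \eqref{Eq: Moments} gives $\Lambda_{\tilde r}\ge ce^{cK}$ for $\tilde r>3$, and in particular $\log^2(1+\Lambda_4)\ge cK^2$. This settles the case $r>3$. If $r=3$, then $\Lambda_3^\kappa\ge cK^{\kappa(1+\theta)/3}\ge cK^{\theta+2\kappa/3-1}$, and $2\kappa/3>1$. So \eqref{Eq: Step} holds in every case.

Take $T_1=N+3$. Since $K$ is nonincreasing, \eqref{Eq: Step} shows by induction that $1+f\ge cK^{j/N}$ on $[j+1,T_1]$ for $j=0,\dots,N+1$. Thus $-K'\ge cK^{1+1/N}$ on $[T_1-1,T_1]$. Integrating, we get $K(T_1)\le C$. For large $T$, this contradicts $K(T_1)\ge T-T_1$.
\end{proof}

\section{Existence up to the Critical Moment}\label{Sec: Existence}

\subsection{Assumptions}

We return to a general smooth domain. Fix $C_0,C_1\ge1$, $\lambda>0$, $r\in[1,\infty]$, and $\kappa\in(0,q']$.

\begin{assumption}\label{A: H}
$H$ is convex in $p$ and differentiable in $(x,p)$. For each $R>0$, the functions $H$, $D_xH$, and $D_pH$ are continuous on $Q\times\R^n\times\mathfrak M_{\infty,R}$.
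\end{assumption}

\begin{assumption}\label{A: Contraction}
There is $L_1<1$ such that, for every measure $\rho$ on $\overline\Omega$ of mass at most one and all $\alpha_1,\alpha_2\in C^0(\overline\Omega;\R^n)$,
\[
|D_pH(t,x,p,(I,\alpha_1)\#\rho)-D_pH(t,x,p,(I,\alpha_2)\#\rho)|\le L_1\|\alpha_1-\alpha_2\|_\infty .
\]
\end{assumption}

\begin{assumption}\label{A: Data}
$m_0$ has compact support in $\Omega$. The function $g(\cdot,m)$ vanishes on $\partial\Omega$ and satisfies $\|g(\cdot,m)\|_{C^3}\le C_1$. The map $m\mapsto g(\cdot,m)$ is continuous in $L^2(\Omega)$.
\end{assumption}

\begin{assumption}\label{A: Growth}
With $N(\mu)=C_1+\lambda\Lambda_r(\mu)^\kappa$, we have
\[
C_0^{-1}|p|^q-N(\mu)\le H\le C_0|p|^q+N(\mu),\qquad|D_xH|\le C_0|p|^q+N(\mu).
\]
\end{assumption}

\begin{assumption}\label{A: Below}
$H\ge-C_1$.
\end{assumption}

Assumption A\ref{A: Below} says that the zero control costs at most $C_1$ per unit time, whatever the other players do. The Hamiltonians of Section \ref{Sec: Nonexistence}, with $\kappa\le q'$, satisfy A\ref{A: H}, A\ref{A: Contraction}, A\ref{A: Growth}, and A\ref{A: Below}, with $\frac32\lambda$ in place of $\lambda$.

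\begin{theorem}\label{Thm: Existence}
Assume A\ref{A: H}--A\ref{A: Below}, and assume that
\[
\frac3r+\frac{q'-2}\kappa\ge1,\qquad\text{with strict inequality if }q=2.
\]
If $\kappa=q'$, assume also that $\lambda\le\lambda_*$, where $\lambda_*>0$ depends only on $\Omega,\nu,q,r,C_0$, and the support of $m_0$. Then \eqref{Eq: MFGC} has a strong solution for every $T>0$.
\end{theorem}

In this section, $c$ and $C$ depend only on the quantities listed for $\lambda_*$, while $C'$ may depend on all of the data. Following \cite{Kob}, we truncate the controls. Let $\Pi_R$ be the projection onto $\overline{B_R}$, and replace the third equation of \eqref{Eq: MFGC} by
\begin{equation}\label{Eq: Truncated}
\mu=\big(I,\Pi_R(-D_pH(t,\cdot,D_xu,\mu))\big)\#m .
\end{equation}
Until Section \ref{Sec: Fixed Point}, $(u,m,\mu)$ is a strong solution of the truncated system, and no constant depends on $R$.

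\subsection{The Control Problem}

We write $H(t,x,p)$ for $H(t,x,p,\mu(t))$. For $t>T$, we set $u(t)=u(T)$ and
\[
H(t,x,p)=C_0|p|^q+\nu\Delta u(T,x)-C_0|D_xu(T,x)|^q ,
\]
so that the HJ equation holds for all $t\ge0$. We extend $\alpha$, $X$, and $m$ accordingly. For a suitable $C_2$ depending on the data, A\ref{A: Growth} holds for all $t\ge0$ with $N(\mu)$ replaced by
\[
h(t)=C_2+\lambda\Lambda_r(\mu(t))^\kappa\one_{\{t\le T\}}.
\]
By A\ref{A: Below}, we may compare $u$ with a multiple of the solution of $-\Delta\varphi=1$, $\varphi|_{\partial\Omega}=0$. By A\ref{A: Growth}, we may also compare it with functions of $t$ alone. After enlarging $C_2$, we get
\begin{equation}\label{Eq: Sup}
u\le C_2d,\qquad\|u(t)\|_\infty\le C'+\int_{t\wedge T}^Th\,ds .
\end{equation}

Let $L(t,x,a)=\sup_p\{-p\cdot a-H(t,x,p)\}$. By A\ref{A: Growth} and convexity,
\begin{equation}\label{Eq: L}
c|a|^{q'}-h\le L\le C|a|^{q'}+h,\qquad|D_pH|\le C(|p|^{q-1}+h^{1/q'}).
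\end{equation}
Moreover, a maximizer $p$ in the definition of $L(t,x,a)$ satisfies $|p|^q\le C(|a|^{q'}+h)$. Use the maximizer for $(x',a+\rho a')$ as a competitor for $(x,a)$. For $0\le\rho\le1$ and $|x'-x|\le2\rho$, this gives
\begin{equation}\label{Eq: L Lipschitz}
L(t,x',a+\rho a')-L(t,x,a)\le C\rho\big(|a|^{q'}+|a'|^{q'}+h\big).
\end{equation}

By (P2), the It\^o-Krylov formula \cite[Section 2.10]{Kry} applies to $u$. Let $d\tilde X=a_s\,ds+\sqrt{2\nu}\,dB$, where $a$ is adapted and locally bounded, with $\E\int|a|^{q'}ds<\infty$. Then $u(s,\tilde X_s)+\int^sL(\cdot,\tilde X,a)$ is a submartingale up to the exit time. It is a martingale for the feedback $a=\alpha$, in which case we call the trajectory optimal.

Put $\uu(t)=\min_{\overline\Omega}u(t,\cdot)\le0$. Let $X$ be optimal, and let $\sigma$ be a stopping time with values in $[t,t']$. The martingale property shows that, on $\{\sigma<\tau\}$,
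\begin{equation}\label{Eq: Energy}
\E\Big[\int_\sigma^{t'\wedge\tau}\big(|\alpha|^{q'}+|D_xu|^q\big)(s,X_s)\,ds\,\Big|\,\FF_\sigma\Big]\le C\big(u(\sigma,X_\sigma)-\uu(t')\big)_++C\int_t^{t'}h\,ds .
\end{equation}
Since $L\ge-h$, it also shows that
\begin{equation}\label{Eq: Minimum}
\uu(t)\ge\uu(t')-\int_t^{t'}h\,ds\qquad\text{for }t\le t'.
\end{equation}

We will test optimality against two families of controls. The first keeps the state in a tube, using a singular drift as in \cite{LL89}.

\begin{lemma}\label{Lem: Tube}
For $\varepsilon>0$ and $t\ge0$, there is a continuous adapted process $U$ such that
\[
W_s=\sqrt{2\nu}(B_s-B_t)+\int_t^sU
\]
satisfies $|W_s|<\varepsilon$, and $\E|U_s|^{q'}\le C\varepsilon^{-q'}$, for all $s\ge t$. Consequently, if $\xi:[t,t']\to\{d\ge\varepsilon\}$ is a Lipschitz path in $\Omega$, then
\begin{equation}\label{Eq: Steering}
u(t,\xi(t))\le\max_{|x-\xi(t')|\le\varepsilon}u(t',x)+C\int_t^{t'}\big(|\dot\xi|^{q'}+\varepsilon^{-q'}+h\big)ds .
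\end{equation}
\end{lemma}

\begin{proof}
By scaling, we may take $\varepsilon=1$. Let $U=-2\nu(q'+2)W/(1-|W|^2)$. The generator of $W$, applied to $\psi(w)=(1-|w|^2)^{-q'}$, gives
\[
2n\nu q'(1-|w|^2)^{-q'-1}-4\nu q'|w|^2(1-|w|^2)^{-q'-2}\le C-\psi(w).
\]
Hence $W$ never reaches the unit sphere and $\E\psi(W_s)\le C$. For \eqref{Eq: Steering}, use the trajectory $\xi+W$ and \eqref{Eq: L}.
\end{proof}

From now until Section \ref{Sec: A Priori}, we fix $t_0\ge0$ and $\theta>0$, put $G=\theta^{1-q'}$, and suppose that
\begin{equation}\label{Eq: Hypothesis}
\int_t^{t+\theta}h\,ds\le G\quad\text{and}\quad\|u(t)\|_\infty\le\theta^{-q'}=G^q\qquad\text{for all }t\ge t_0 .
\end{equation}
We also suppose that $\theta\le\theta_0$, where $\theta_0\le1$ is small depending on the data. In particular, $G\ge C_2$.

The second family of controls shifts an optimal trajectory along a vector field. Fix $\zeta_0\in C^1_c(\R^n;\R^n)$, with $|\zeta_0|\le1$, that equals the inner unit normal on $\partial\Omega$. Fix also $\chi_0\in C_c^1(\Omega;[0,1])$ that equals $1$ near the support of $m_0$. We call the fields $\zeta=\zeta_0+e$ and $\zeta=\chi_0e$, where $e\in\R^n$ and $|e|\le\frac14$, \emph{admissible}. There is a small $\rho_0>0$ with the following property. If $x\in\Omega$, $|z-x|\le\rho_0$, and $0\le\rho\le\rho_0$, then $x+\rho\zeta(z)\in\Omega$ for every admissible $\zeta$, and
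\begin{equation}\label{Eq: Inward}
d\big(x+\rho(\zeta_0(z)+e)\big)\ge\rho/2 .
\end{equation}
We may assume that $\chi_0=1$ within distance $2\rho_0$ of the support of $m_0$.

The process $X+\rho\zeta(X)$ has the wrong diffusion coefficient. We therefore evaluate $\zeta$ at an absolutely continuous process that stays close to $X$.

\begin{lemma}\label{Lem: Shift}
Let $t_0\le t\le t'\le t+3\theta$ and $0<\rho\le\rho_0$. Let $\zeta$ be admissible, and let $\chi:[t,t']\to[0,1]$ be $\theta^{-1}$-Lipschitz. Let $X$ be optimal with $X_t\in\Omega$. Take $W,U$ from Lemma \ref{Lem: Tube} with $\varepsilon=\rho_0$, and put $Z=X-W$. Define the following processes, both stopped at $\tau$:
\[
w_s=u(s,X_s)-u\big(s,X_s+\rho\chi(s)\zeta(Z_s)\big),\qquad A_s=\int_t^{s}\big(|\alpha|^{q'}+|U|^{q'}+\theta^{-q'}+h\big).
\]
Then $w-C\rho A$ is a supermartingale on $[t,t']$, $w_{t'}\ge-2\rho G$ on $\{\tau\le t'\}$, and
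\begin{equation}\label{Eq: A}
\E[A_{t'}|\FF_t]\le CG+C\big(u(t,X_t)-\uu(t')\big)_+ .
\end{equation}
In particular, for all $t\ge t_0$ and $x\in\overline\Omega$,
\begin{equation}\label{Eq: Pointwise}
u(t,x+\rho\zeta(x))\le u(t,x)+C\rho\Big(G+\big(u(t,x)-\uu(t+\theta)\big)_+\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot Z=\alpha-U$ and $|Z-X|<\rho_0$. Hence $\tilde X=X+\rho\chi\zeta(Z)$ stays in $\Omega$ before $\tau$ and has the same martingale part as $X$. Its drift is $\alpha+\rho a'$, with $|a'|\le C(\theta^{-1}+|\alpha|+|U|)$. Subtract the submartingale associated with $\tilde X$ from the martingale associated with $X$, and apply \eqref{Eq: L Lipschitz}. This gives the first claim. On $\{\tau\le t'\}$, we have $w_{t'}=-u(\tau,\tilde X_\tau)\ge-2C_2\rho$ by \eqref{Eq: Sup}. The bound \eqref{Eq: A} follows from \eqref{Eq: Energy} and \eqref{Eq: Hypothesis}.

To obtain \eqref{Eq: Pointwise} for $x\in\Omega$, start $X$ at $x$ and let $\chi$ decrease from $1$ to $0$ on $[t,t+\theta]$. Then $w_t\ge-2\rho G-C\rho\,\E A_{t+\theta}$. Boundary points follow by continuity.
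\end{proof}

\subsection{Estimates for $u$}

The function $u$ may be as large as $G^q$ in absolute value. We now show that its oscillation away from the boundary is only of order $G$. Put $v=u-\uu\ge0$, and let
\[
\Upsilon(z)=z^{2-q'}\quad(q<2),\qquad\qquad\Upsilon(z)=\log(2+1/z)\quad(q=2).
\]

\begin{lemma}\label{Lem: Oscillation}
For $t_0\le t\le t'\le t+3\theta$, we have
\[
|\uu(t)-\uu(t')|\le CG,\qquad v(t,x)\le C\big(G+\Upsilon(d(x))\big),\qquad|D_xu(t,\cdot)|\le CG\ \text{ on }\{\chi_0=1\}.
\]
\end{lemma}

\begin{proof}
Let $D=\sup_{t\ge t_0}(\uu(t)-\uu(t+\theta))_+<\infty$. For $t\ge t_0$, apply \eqref{Eq: Pointwise} at a minimum point of $u(t,\cdot)$, with all of the fields $\zeta_0+e$. We obtain a point $x_t$ with $d(x_t)\ge\rho/2$ such that
\[
u(t,x)\le\uu(t)+C\rho(G+D)\qquad\text{for }|x-x_t|\le\rho/4 .
\]
Now use \eqref{Eq: Steering} on $[t,t+\theta]$, with the constant path $x_{t+\theta}$ and $\varepsilon=\rho/4$. This gives
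\[
D\le C\rho(G+D)+C(\theta\rho^{-q'}+G).
\]
Fix $\rho$ so that $C\rho\le\frac12$. Then $D\le CG$, which together with \eqref{Eq: Minimum} proves the first estimate.

Fix a small $\varepsilon_1\le\rho/4$. Any point of $\{d\ge\varepsilon_1\}$ can be joined to $x_{t+\theta}$ within this set by a path of length at most $C$. By \eqref{Eq: Steering}, $v(t,\cdot)\le CG$ on $\{d\ge\varepsilon_1\}$ for every $t\ge t_0$.

If $d(x)=z<\varepsilon_1$, move a distance $2z$ along the inner normal in time $z\min\{z,\theta\}$, and apply \eqref{Eq: Steering} with $\varepsilon=z$. Apart from the integral of $h$, the cost is at most
\[
Cz\min\{z,\theta\}^{1-q'}\le C(z^{2-q'}+zG).
\]
The maximum in \eqref{Eq: Steering} is attained at a point where $d\ge2z$. We repeat from that point until $d\ge\varepsilon_1$. The distances grow geometrically, so the total time is at most $2\varepsilon_1\theta\le\theta$, and the total cost is at most $C(\Upsilon(d(x))+G)$. This proves the second estimate. The third follows from \eqref{Eq: Pointwise} with $\zeta=\chi_0e$, by letting $\rho\to0$.
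\end{proof}

\subsection{Gradient Estimate}

Set $r_*=3q'/2$ if $q<2$, and $r_*=\max\{r,\frac52\}\in(2,3)$ if $q=2$. For $\tilde r\in[1,\infty]$, write
\[
J_{\tilde r}(t)=\big\||D_xu(t)|^{q-1}\big\|_{L^{\tilde r}(m(t))}.
\]
The next proposition is the main estimate of this section.

\begin{proposition}\label{Prop: Integrability}
Assume \eqref{Eq: Hypothesis} with $\theta\le\theta_0$. Let $t\ge t_0+\sqrt\theta$, or let $t\ge0$ if $t_0=0$. Then
\[
\int_t^{t+\theta}J_{r_*}^{r_*}\,ds\le C\theta^{1-r_*},\qquad\text{and hence}\qquad\int_t^{t+\theta}J_{r_*}^{q'}\,ds\le C_*G,
\]
where $C_*$ depends on the same quantities as $C$.
\end{proposition}

\begin{proof}
Let $X$ be the optimal trajectory with $X_0\sim m_0$, and put $t_j=t_0+j\theta$. When we apply Lemma \ref{Lem: Shift} from a positive time, we set $w=A=0$ on the event that $X$ has already exited. Let $E_j=\int v(t_j)m(t_j)\,dx$. By \eqref{Eq: A} and Lemma \ref{Lem: Oscillation}, a process $A$ started at $t_j$ satisfies $\E A\le C(G+E_j)$.

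\textit{Estimating $E_j$:} Apply Lemma \ref{Lem: Shift} on $[t_j,t_{j+1}]$, with $\zeta=\zeta_0$ and $\chi$ increasing from $0$ to $1$. Then $\E w_{t_{j+1}}\le C\rho(G+E_j)$. By \eqref{Eq: Inward} and Lemma \ref{Lem: Oscillation},
\begin{equation}\label{Eq: v and w}
v(s,X_s)\le w_s+C\big(G+\Upsilon(\rho/2)\big)\qquad\text{whenever }\chi(s)=1\text{ and }s<\tau .
\end{equation}
After exit, $w\ge-2\rho G$. With a small fixed $\rho$, we conclude that $E_{j+1}\le\frac12E_j+CG$. If $t_0=0$, then $E_0\le CG$ because $m_0$ has compact support, and so $E_j\le CG$ for all $j$. In general $E_0\le2G/\theta$, so $E_j\le CG$ for $j\ge\theta^{-1/2}-2$.

It therefore suffices to prove the first estimate on an interval $I=[t_j,t_{j+1}]$ such that either $E_{j-1}\le CG$ or $t_j=0$.

\textit{A weak-type inequality:} Apply Lemma \ref{Lem: Shift} on $[t_{j-1},t_{j+2}]$, with $\chi=1$ on $I$ and $\chi=0$ at both endpoints. If $t_j=0$, start at time $0$ instead. In that case $w_0\le C\rho G$, by the last estimate of Lemma \ref{Lem: Oscillation}. Let $M_s=\E[A_{t_{j+2}}|\FF_s]$. The process
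\[
w_s+2\rho G+C\rho(M_s-A_s)
\]
is a supermartingale. Its terminal value is nonnegative, and its initial expectation is at most $C\rho G$. The maximal inequality, applied to this process and to $M$, gives
\begin{equation}\label{Eq: Weak}
\PP\big(\sup|w|>k\big)\le C\rho G/k\qquad\text{for all }k>0 .
\end{equation}

Let $Y_s=D_xu(s,X_s)$. Let $Y^*$ and $v^*$ be the suprema of $|Y_s|$ and $v(s,X_s)$ over $\{s\in I:s<\tau\}$, with $\sup\emptyset=0$. On this set, $w_s/\rho\to-\zeta(Z_s)\cdot Y_s$ as $\rho\to0$. We use \eqref{Eq: Weak} and Fatou's lemma for $\zeta=\zeta_0$ and for $\zeta=\zeta_0+e_i/4$, where the $e_i$ are the coordinate vectors. Subtracting, we obtain
\begin{equation}\label{Eq: Weak Y}
\PP(Y^*>y)\le CG/y .
\end{equation}
Next, let $k$ exceed a large multiple of $G$, and choose $\rho$ in \eqref{Eq: v and w} so that $C\Upsilon(\rho/2)=k/4$. This $\rho$ is at most $\rho_0$ because $\theta_0$ is small. Then $v^*>k$ implies $\sup w>k/2$, so \eqref{Eq: Weak} gives
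\begin{equation}\label{Eq: Tail v}
\PP(v^*>k)\le\begin{cases}CGk^{-1/(2-q)},&q<2\\ Ce^{-ck},&q=2\end{cases}\qquad\text{for }k\ge CG .
\end{equation}

\textit{Higher integrability:} Put $\beta=(q-1)r_*-q$. Thus $\beta=q/2$ if $q<2$ and $\beta=r_*-2$ if $q=2$. In both cases $0<\beta<1$ and $G^{1+\beta}=\theta^{1-r_*}$. Apply \eqref{Eq: Energy} at the first time in $I$ at which $|Y|$ exceeds $y$. With Lemma \ref{Lem: Oscillation}, this gives
\[
\E\int_I|Y_s|^q\one_{\{|Y_s|>y,\ s<\tau\}}\,ds\le C\,\E\big[(G+v^*)\one_{\{Y^*>y\}}\big].
\]
Multiplying by $\beta y^{\beta-1}$ and integrating in $y$, we find
\[
\int_IJ_{r_*}^{r_*}\,ds\le C\,\E\big[(G+v^*)(Y^*)^\beta\big].
\]
For any event $F$, \eqref{Eq: Weak Y} implies Kolmogorov's inequality
\[
\E[(Y^*)^\beta\one_F]\le\int_0^\infty\beta y^{\beta-1}\min\{\PP(F),CG/y\}\,dy\le CG^\beta\,\PP(F)^{1-\beta}.
\]
Since $v^*\le2G^q$ by \eqref{Eq: Hypothesis}, we arrive at
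\[
\int_IJ_{r_*}^{r_*}\,ds\le CG^{1+\beta}+CG^\beta\int_{\{CG\le k\le2G^q\}}\PP(v^*>k)^{1-\beta}\,dk .
\]
If $q=2$, the last integral is bounded, by \eqref{Eq: Tail v}. If $q<2$, then $(1-\beta)/(2-q)=\frac12$, and the last term is at most $CG\int_0^{2G^q}k^{-1/2}dk\le CG^{1+\beta}$. This proves the first estimate. The second follows by H\"older's inequality.
\end{proof}

\subsection{A Priori Estimates}\label{Sec: A Priori}

We no longer assume \eqref{Eq: Hypothesis}.

\begin{proposition}\label{Prop: A Priori}
Under the hypotheses of Theorem \ref{Thm: Existence}, we have $\|\alpha\|_{L^\infty(Q)}\le C'$, with $C'$ independent of $R$.
\end{proposition}

\begin{proof}
\textit{Estimating $h$ pointwise:} By \eqref{Eq: Truncated} and \eqref{Eq: L}, we have $h\le C_2+C\lambda(J_r^\kappa+h^{\kappa/q'})$. The last term can be absorbed, because either $\kappa<q'$ or $\lambda$ is small. Thus
\begin{equation}\label{Eq: h}
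h\le C'+C\lambda J_r^\kappa\le C'(1+\|D_xu(t)\|_\infty^q).
\end{equation}
In particular, Lemma \ref{Lem: Gradient} applies. Let $\varepsilon=2^{-q'-2}/C_*$. We claim that, for some $C_3$ depending on the data,
\begin{equation}\label{Eq: Closing}
h(t)\le\varepsilon J_{r_*}(t)^{q'}+C_3\Big(1+\int_{t\wedge T}^Th\,ds\Big).
\end{equation}
If $r\le r_*$, this follows from \eqref{Eq: h}: we use Young's inequality when $\kappa<q'$, and we choose $\lambda_*$ accordingly when $\kappa=q'$. If $r>r_*$, then $q<2$. With $\vartheta=r_*/r$, we have $J_r\le J_{r_*}^\vartheta J_\infty^{1-\vartheta}$, and the hypothesis on $(r,\kappa)$ says exactly that
\[
\frac{\kappa\vartheta}{q'}+\frac{\kappa(1-\vartheta)}{q'-2}=\frac{\kappa(1-3/r)}{q'-2}\le1 .
\]
Young's inequality then gives $C\lambda J_r^\kappa\le\varepsilon J_{r_*}^{q'}+C'(1+J_\infty^{q'-2})$. Since $J_\infty^{q'-2}\le\|D_xu(t)\|_\infty^{2-q}$, the claim follows from Lemma \ref{Lem: Gradient}(1) and \eqref{Eq: Sup}.

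\textit{Choosing a time scale:} Let $\Gamma=2^{q'+4}(1+C_3)$. Put $\theta_M(t)=(Me^{-\Gamma t})^{-1/q'}$, and consider the property
\begin{equation}\label{Eq: Property}
\int_t^{t+\theta_M(t)}h\,ds\le\theta_M(t)^{1-q'}\qquad\text{for all }t\in[0,T].
\end{equation}
It holds for large $M$, since $h$ is bounded. Fix $M_0$, depending only on the data, so large that $\theta_{M_0}(T)\le\min\{\theta_0,\Gamma^{-2}\}$; we will increase $M_0$ twice more below. Let $M$ be the smallest number $M\ge M_0$ for which \eqref{Eq: Property} holds.

We check that \eqref{Eq: Hypothesis} holds for every $t_0\in[0,T]$, with $\theta=\theta_M(t_0)$. Its first part holds because $\theta_M$ is increasing and $h=C_2$ after time $T$. For the second part, cover $[t_0,T]$ by consecutive intervals of the form $[t,t+\theta_M(t)]$. Their lengths are at most $1/\Gamma$, so
\begin{equation}\label{Eq: Integral of h}
\int_{t_0}^Th\,ds\le3\int_{t_0}^\infty Me^{-\Gamma s}ds=\frac3\Gamma\theta^{-q'}.
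\end{equation}
By \eqref{Eq: Sup}, the second part follows if $M_0$ is large.

Suppose that $M>M_0$. Then equality holds in \eqref{Eq: Property} at some $t_*\in[0,T]$. Take $t_0=(t_*-1/\Gamma)_+$ and $\theta=\theta_M(t_0)$, so that $\theta\le\theta_M(t_*)\le2\theta$. Proposition \ref{Prop: Integrability} applies at the times $t_*$ and $t_*+\theta$. Together with \eqref{Eq: Closing} and \eqref{Eq: Integral of h}, it gives
\[
2^{1-q'}G\le\int_{t_*}^{t_*+2\theta}h\,ds\le2\varepsilon C_*G+2C_3\theta+\frac{6C_3}\Gamma G\le2^{-q'}G+2C_3\theta .
\]
This is impossible if $M_0$ is large. Hence $M=M_0$.

\textit{Estimating $\|D_xu\|_\infty$:} Taking $t_0=0$, we obtain $\|u\|_\infty\le M_0$. Proposition \ref{Prop: Integrability} gives $\int_0^TJ_{r_*}^{r_*}dt\le C'$. By \eqref{Eq: Closing} and \eqref{Eq: Integral of h}, $h$ is therefore bounded in $L^{r_*/q'}(0,T)$, and $r_*/q'>1$. Lemma \ref{Lem: Gradient} now gives $\|D_xu\|_\infty\le C'$. The bound on $\alpha$ follows from \eqref{Eq: h} and \eqref{Eq: L}.
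\end{proof}

\subsection{Existence}\label{Sec: Fixed Point}

\begin{proof}[Proof of Theorem \ref{Thm: Existence}]
Fix $R$ larger than the bound in Proposition \ref{Prop: A Priori}. A strong solution of the truncated system then solves \eqref{Eq: MFGC}, so it is enough to construct one. Let $\mathcal X$ be the closed convex set of pairs $(\tilde p,\tilde m)\in C^0(Q;\R^n)\times C^0(Q)$ such that $\tilde m\ge0$ and $\int\tilde m(t)\,dx\le1$ for all $t$.

\textit{Definition of the map:} Let $(\tilde p,\tilde m)\in\mathcal X$. By A\ref{A: Contraction}, the map
\[
a\mapsto\Pi_R\big(-D_pH(t,\cdot,\tilde p(t,\cdot),(I,a)\#\tilde m(t))\big)
\]
is an $L_1$-contraction of $C^0(\overline\Omega;\overline{B_R})$. By A\ref{A: H}, its fixed point $a(t)$ depends continuously on $(t,\tilde p,\tilde m)$. Put $\mu(t)=(I,a(t))\#\tilde m(t)$.

Consider the HJ equation with this $\mu$ and with terminal datum $g(\cdot,\tilde m(T))$. Its Hamiltonian satisfies $|H|\le C_0|p|^q+C_1+\lambda R^\kappa$. The maximum principle, Lemma \ref{Lem: Gradient}, and (P2) bound its solutions in every $W^{1,2}_s(Q)$, in terms of $R$ and the data. The same bounds hold when $H$ is multiplied by a parameter in $[0,1]$. The Leray-Schauder theorem in $C^{0,1}(Q)$ therefore gives a solution $u$. It is unique because $H$ is locally Lipschitz in $p$.

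Let $m$ solve the Fokker-Planck equation with the bounded drift $-D_pH(t,x,D_xu,\mu)$. We define $\Psi(\tilde p,\tilde m)=(D_xu,m)$.

\textit{Compactness:} By (P2), $D_xu$ is bounded in a H\"older space, uniformly over $\mathcal X$. The same is true of $m$, by the H\"older estimate for divergence-form equations with bounded coefficients \cite[Theorem III.10.1]{LSU}, since $m_0$ is H\"older continuous and vanishes on $\partial\Omega$. Thus $\Psi(\mathcal X)$ is a relatively compact subset of $\mathcal X$.

\textit{Continuity:} Along a convergent sequence in $\mathcal X$, the measures $\mu(t)$ and the terminal data converge. By the preceding bounds and A\ref{A: H}, every limit point of the corresponding pairs $(u,m)$ solves the limiting equations. These equations have unique solutions, so $\Psi$ is continuous.

Schauder's theorem now gives a fixed point of $\Psi$. The corresponding triple $(u,m,\mu)$ is a strong solution of the truncated system, and hence of \eqref{Eq: MFGC}.
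\end{proof}

\end{document}
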